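# Sequential Monte Carlo optimization: the law of the best path, exact rates and a sharp log-moment condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two particle methods that maximize the posterior density of a path $x_{0:T}$, $x_t\in\mathbb R^d$, in a state-space model. The first returns the best of the $N$ paths of a bootstrap filter with multinomial resampling. The second searches the product of the marginal particle grids. Míguez, Crisan and Djurić proved that both converge almost surely when the likelihoods are bounded and the posterior density is continuous at its maximizers.

We show that, whenever the posteriors exist, the probability that the paths miss a set $A$ is $\exp\{-N\,\mathrm{Cap}(A)\}+o(1)$, uniformly in $A$, for an explicit capacity. This determines the asymptotic law of the value returned by the first method. We also show that almost sure convergence holds with a logarithmic moment in place of boundedness, and that no moment of smaller order is sufficient for the first method. Under the original assumptions, we prove that order $k^{d(T+1)}$ particles for the first method, and order $k^d$ for the second, place a grid point within $1/k$ of a maximizer with any fixed confidence. Both exponents are optimal. Finally, we find the limit laws of both errors at a unique regular maximizer.

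**Keywords.** Global optimization; MAP estimation; sequential Monte Carlo; branching processes; extreme values.

**AMS (MSC2020).** 65C35, 65C05, 90C26, 60G70, 60J80.

## 1 Introduction

A cost function that is built up one variable at a time can often be written as a decreasing function of the posterior density of a state-space model. Its global minimizers are then maximum *a posteriori* (MAP) paths, and a particle filter supplies a random grid on which to look for them. This approach needs neither derivatives nor convexity. Its accuracy depends on how likely the particles are to visit the small set of nearly optimal paths.

Míguez, Crisan and Djurić [12] analyzed two such methods (see also the journal version [13]; statement numbers refer to [12]). Algorithm 1 selects the best of the $N$ paths of the bootstrap filter. Algorithm 2, due to Godsill, Doucet and West [7], recombines the particles of different times. Theorem 1 and Corollary 1 of [12] show that both converge almost surely if the likelihoods are bounded and the posterior density is continuous at its maximizers. With $D=d(T+1)$, Theorem 2 of [12] adds that both grids come within $1/k$ of a maximizer once $N>ck^{4D/(1-\epsilon)}$, where $c$ is random. Convergence in probability had been obtained for control problems in [14].

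The argument in [12] requires the Monte Carlo error to be smaller than the mass of a ball of radius $1/k$. Since that error is of order $N^{-1/2}$, higher moments cannot take the argument below $N\approx k^{2D}$. The same barrier affects the concentration inequalities in [6, Theorem 1.2], whose variance parameters are uniform over test functions. Later work includes almost sure rates for a different, kernel-based optimizer [1], and the informal observation in [2] that halving the error of Algorithm 2 takes twice as many particles. Convergence of particle integrals with unbounded weights has been proved under polynomial moment conditions [11, 15].

In this paper we compute the probability of missing a set directly. The results are as follows.

1. **The law of the output (Theorem 1).** In every model whose posteriors exist, the paths miss a Borel set $A$ with probability $e^{-N\mathrm{Cap}(A)}+o(1)$, uniformly in $A$. For bounded likelihoods the error is explicit in $N$ and $T$.
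2. **A sharp moment condition (Theorem 2).** Almost sure convergence holds with a logarithmic moment of the likelihoods in place of boundedness. If the logarithm is replaced by any function of smaller order, independent runs of Algorithm 1 can fail to converge with probability one.
3. **Optimal exponents (Theorem 3).** Under the assumptions of [12], the exponent $4D/(1-\epsilon)$ falls to $D$ for Algorithm 1 and to $d$ for Algorithm 2. Neither can be lowered.
4. **Exact limits (Theorem 4).** At a unique regular maximizer, the rescaled error of Algorithm 1 has a Weibull limit with an explicit constant. That of Algorithm 2 converges to a minimum over a product of Poisson processes.

Several ingredients have precedents. Comparing multinomial resampling with Poisson branching is classical in population genetics, and the name of our capacity is borrowed from branching random walks [16]. The logarithmic condition and the truncation behind it recall the Kesten–Stigum theorem [10]. Our second-moment recursion is a variant of that in [3]. For independent samples, the Weibull limit goes back to de Haan [4].

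Sections 2–4 set out the notation, the problem and the model. Section 5 describes and analyzes the algorithms, Section 6 treats two examples, and Section 7 is a summary. Two proofs are deferred to the appendices.

## 2 Notation

A probability density and its measure share one symbol, and $(f,\mu)=\int f\,d\mu$. The indicator of $A$ is $I_A$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\log^+=\max(\log,0)$. All sets and functions are Borel, $0\cdot\infty=0$, and $e^{-c/0}=0$ for $c>0$.

The runs with different numbers $N$ of particles are defined on one probability space. Almost sure statements hold for every joint law of these runs, unless independence is explicitly required.

## 3 Problem statement

Fix $d,T\ge1$ and put $D=d(T+1)$. The task is to minimize a cost $\mathsf C_{0:T}(x_{0:T})$ over $\mathbb R^D$. As in [12], we assume that the cost is a strictly decreasing function of a posterior density $\pi_{0:T}$, so that the task is to maximize $\pi_{0:T}$. When the maximum $\pi^*$ exists, we measure the error of a path by
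$$\Delta(x)=\log\frac{\pi^*}{\pi_{0:T}(x)}\in[0,\infty].$$
In the usual case $\pi_{0:T}\propto e^{-\mathsf C_{0:T}}$, this is the excess cost $\mathsf C_{0:T}(x)-\min\mathsf C_{0:T}$.

## 4 State-space models

A model consists of a prior density $\pi(x_0)$, transition densities $\pi(x_t|x_{0:t-1})$ and finite nonnegative likelihoods $g_t(x_{0:t})=\pi(y_t|x_{0:t},y_{1:t-1})$. The observations are fixed. Starting from $\pi_{0:0}(x_0)=\pi(x_0)$, define pointwise
$$p_{0:t}(x_{0:t})=\pi(x_t|x_{0:t-1})\,\pi_{0:t-1}(x_{0:t-1}),\qquad G_t=\frac{g_t}{(g_t,p_{0:t})},\qquad \pi_{0:t}=G_t\,p_{0:t}.$$
Our only standing assumption is that these posteriors exist, that is, $0<(g_t,p_{0:t})<\infty$ for $1\le t\le T$. The following conditions are used only where stated.

- **(B)** Every $g_t$ is bounded.
- **(L)** $(\log^+g_s,\pi_{0:t})<\infty$ for $1\le s\le t\le T$.
- **(C)** $\pi_{0:T}$ attains its maximum $\pi^*$ at a point $\hat x=\hat x_{0:T}$ at which it is continuous.

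The assumptions of [12] imply (B) and (C), and (B) implies (L).

Write $\eta_t=p_{0:t}$ for $1\le t\le T$ and $\eta_{T+1}=\pi_{0:T}$. Define
$$Q_tf(x_{0:t})=G_t(x_{0:t})\int f(x_{0:t+1})\,\pi(x_{t+1}|x_{0:t})\,dx_{t+1}\quad(t<T),\qquad Q_Tf=G_Tf,$$
so that $(Q_tf,\eta_t)=(f,\eta_{t+1})$. For $1\le s<t\le T+1$ let
$$h_{s,t}=Q_s\cdots Q_{t-1}1,\qquad \beta=\max_{s<t}\|h_{s,t}\|_\infty .$$
Then $h_{s,s+1}=G_s$ and $(h_{s,t},\eta_s)=1$. Under (B), $\beta$ is finite.

In strongly mixing models $\beta$ is bounded independently of $T$. For instance, suppose that the model is Markov, with $\pi(x'|x)\le a\,\pi(x'|\tilde x)$ and $g_t(x)\le b\,g_t(\tilde x)$ for all states and times. Then $h_{s,t}(x)\le ab\,h_{s,t}(\tilde x)$, and hence $\beta\le ab$.

**Definition 1.** For $A\subset\mathbb R^D$ let
$$u_{T+1}=I_A,\qquad u_t=1-\exp\{-Q_tu_{t+1}\},\quad t=T,\dots,1. \tag{1}$$
The *capacity* of $A$ is $\mathrm{Cap}(A)=(u_1,\eta_1)$.

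To interpret it, start from one path with law $p_{0:1}$. Let each path of time $t$ have a Poisson number of children with mean $G_t$, and extend them independently by the transition density if $t<T$. Then $\mathrm{Cap}(A)$ is the probability that the last generation meets $A$.

## 5 Algorithms

### 5.1 Discretization of the state space

The bootstrap filter [8] draws $x_0^{(1)},\dots,x_0^{(N)}$ independently from the prior. For $t=1,\dots,T$ it takes two steps.

- *Propagation.* Independently for each $n$, draw $\bar x_t^{(n)}$ from $\pi(\cdot|x_{0:t-1}^{(n)})$ and set $\bar x_{0:t}^{(n)}=(x_{0:t-1}^{(n)},\bar x_t^{(n)})$.
- *Resampling.* Draw $x_{0:t}^{(1)},\dots,x_{0:t}^{(N)}$ independently among the $\bar x_{0:t}^{(n)}$, with probabilities proportional to the weights $g_t(\bar x_{0:t}^{(n)})$.

If all the weights vanish, the run halts. All later particles are then placed at a cemetery point, where every test function is zero.

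Generation $t$ consists of the paths $\xi_t^n=\bar x_{0:t}^{(n)}$ for $1\le t\le T$, and generation $T+1$ consists of the paths $\xi_{T+1}^n=x_{0:T}^{(n)}$. Let $\mathcal F_t$ be the $\sigma$-algebra of the first $t$ generations, with $\mathcal F_0$ trivial. The unnormalized particle measures [5] are given by
$$Z_1=1,\qquad \gamma_t(f)=\frac{Z_t}{N}\sum_{n=1}^Nf(\xi_t^n),\qquad Z_{t+1}=\gamma_t(G_t).$$
Thus $Z_t$ is $\mathcal F_{t-1}$-measurable, and the run halts exactly when $Z_{T+1}=0$. Given $\mathcal F_{t-1}$, the $\xi_t^n$ are i.i.d. with a law $\mu_t$ that satisfies
$$\mu_1=\eta_1,\qquad Z_t\,(f,\mu_t)=\gamma_{t-1}(Q_{t-1}f)\quad(2\le t\le T+1). \tag{2}$$

### 5.2 MAP estimation algorithms

**Algorithm 1** returns a maximizer $\hat x^N$ of $\pi_{0:T}$ over $\Omega^N=\{x_{0:T}^{(n)}:n\le N\}$.

**Algorithm 2** returns a maximizer $\bar x^N$ of $\pi_{0:T}$ over $\bar\Omega^N=\prod_{t=0}^T\{\bar x_t^{(n)}:n\le N\}$, where the $\bar x_0^{(n)}$ are the initial draws. In a Markov model the Viterbi recursion finds it in $O(TN^2)$ operations [7]. Our analysis does not use the Markov property.

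Note that $\Omega^N\subset\bar\Omega^N$. If the run halts, both grids are taken to be empty, and the returned density value is $0$.

### 5.3 Convergence analysis

We study
$$P_N(A)=\Pr\{\Omega^N\cap A=\emptyset\}.$$
These probabilities determine the law of the value returned by Algorithm 1, because
$$\Pr\{\pi_{0:T}(\hat x^N)\le a\}=P_N(\{\pi_{0:T}>a\}),\qquad a\ge0. \tag{3}$$
We first collect some properties of the variables $Z_t$ and of the capacity. Let
$$\varepsilon_N(\delta)=\Pr\Big\{\max_{t\le T+1}|Z_t-1|>\delta\Big\}.$$

**Lemma 1.** *Let $1\le t\le T+1$ and $0<\delta<1$.*

*(i) For every $f\in L_1(\eta_t)$, $E[\gamma_t(f)]=(f,\eta_t)$ and $\gamma_t(f)\to(f,\eta_t)$ in $L_1$. In particular, $\varepsilon_N(\delta)\to0$.*

*(ii) Under (B), $\varepsilon_N(\delta)\le2T\exp\{-N\delta^2/(2T\beta^2)\}$.*

*(iii) Under (L), $\sum_NE[e^{-cN/Z_t}]<\infty$ for every $c>0$.*

The proof is in Appendix A. Parts (i) and (ii) are of a standard kind.

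**Lemma 2.** *We have $\mathrm{Cap}(A)\le\pi_{0:T}(A)$, and $\mathrm{Cap}(A)>0$ whenever $\pi_{0:T}(A)>0$. Under (B),*
$$\mathrm{Cap}(A)\ge\frac{\pi_{0:T}(A)}{1+T\beta}.$$

**Proof:** Let $f_{T+1}=I_A$ and $f_t=Q_tf_{t+1}$, so that $(f_1,\eta_1)=\pi_{0:T}(A)$. By backward induction, $u_t\le f_t$ and the two functions have the same zeros. This proves the first two claims.

Under (B), $f_t\le\beta$ for $t\le T$. If $u_{t+1}\ge f_{t+1}/c$, the inequality $1-e^{-v}\ge v/(1+v)$ gives $u_t\ge f_t/(c+f_t)\ge f_t/(c+\beta)$. Apply this $T$ times, starting from $c=1$. □

**Theorem 1.** *In every model, for all $A\subset\mathbb R^D$, $N\ge1$ and $0<\delta<1$,*
$$e^{-N\mathrm{Cap}(A)/(1-\delta)}-\frac{T+1}{N}-\varepsilon_N(\delta)\le P_N(A)\le e^{-N\mathrm{Cap}(A)/(1+\delta)}+\varepsilon_N(\delta). \tag{4}$$
*Consequently,*
$$e_N:=\sup_A\big|P_N(A)-e^{-N\mathrm{Cap}(A)}\big|\to0,$$
*and the output of Algorithm 1 satisfies*
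$$\sup_{a\ge0}\Big|\Pr\{\pi_{0:T}(\hat x^N)\le a\}-e^{-N\mathrm{Cap}(\{\pi_{0:T}>a\})}\Big|\le e_N.$$
*Under (B),*
$$e_N\le\beta\sqrt{\frac{2T\log N}{N}}+\frac{3T+1}{N}. \tag{5}$$

**Proof:** Fix $z>0$ and put $s_t=Z_t/z$. Define
$$Y_t=Ns_{t+1}(u_{t+1},\mu_{t+1}),\qquad W_t=e^{-Y_t},\qquad 0\le t\le T,$$
and let $W_{T+1}$ be the indicator of $\{\Omega^N\cap A=\emptyset\}$. Then $W_0=e^{-N\mathrm{Cap}(A)/z}$. By (2), $Y_t=s_t\sum_nQ_tu_{t+1}(\xi_t^n)$ for $1\le t\le T$. Hence, by (1),
$$W_t=\prod_{n=1}^N\big(1-u_t(\xi_t^n)\big)^{s_t}.$$
This formula also holds for $t=T+1$. (If $s_t=0$, the particles are at the cemetery and every factor is $1$.) Since $s_t$ is $\mathcal F_{t-1}$-measurable, the factors are i.i.d. given $\mathcal F_{t-1}$.

For $u\in[0,1]$ and $0<s\le1$ we have $(1-u)^s\le1-su$. Therefore, on $\{Z_t\le z\}$,
$$E[W_t|\mathcal F_{t-1}]\le(1-Y_{t-1}/N)^N\le W_{t-1}.$$
It follows that $E[W_tI_{\{Z_1,\dots,Z_t\le z\}}]$ is nonincreasing in $t$, and so
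$$\Pr\Big\{\Omega^N\cap A=\emptyset,\ \max_tZ_t\le z\Big\}\le e^{-N\mathrm{Cap}(A)/z}.$$
The choice $z=1+\delta$ gives the upper bound in (4).

For $s\ge1$ we have instead $(1-u)^s\ge1-su$. Moreover, for $y\ge0$,
$$(1-y/N)_+^N\ge e^{-y}(1-y^2/N)\ge e^{-y}-1/N.$$
The first inequality is trivial for $y>N$, and for $y\le N$ it follows from $e^y(1-y/N)^N\ge(1-y^2/N^2)^N$. Therefore, on $\{Z_t\ge z\}$,
$$E[1-W_t|\mathcal F_{t-1}]\le1-W_{t-1}+1/N.$$
Iterating as before, we obtain
$$\Pr\Big\{\Omega^N\cap A\ne\emptyset,\ \min_tZ_t\ge z\Big\}\le1-e^{-N\mathrm{Cap}(A)/z}+\frac{T+1}{N}.$$
The choice $z=1-\delta$ gives the lower bound in (4).

For $a,s\in(0,1]$ we have $0\le a^s-a\le1-s$, which implies $|e^{-y/z}-e^{-y}|\le|z-1|$. Thus (4) yields
$$e_N\le\delta+\varepsilon_N(\delta)+(T+1)/N.$$
Since $\delta$ is arbitrary, Lemma 1(i) shows that $e_N\to0$. The claim about the output is (3). For (5), take $\delta=\beta\sqrt{2T\log N/N}$ in Lemma 1(ii). If this $\delta$ is not in $(0,1)$, then (5) is trivial. □

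**Remark 1.** When $\beta$ is bounded in $T$, the right side of (5) vanishes as soon as $N/(T\log N)\to\infty$. This range is optimal up to the logarithm. Indeed, take $g_t\equiv1$ and $A=\mathbb R^D$. Then $P_N(A)=0$, while $1-e^{-v}\le v/(1+v/2)$ gives $\mathrm{Cap}(A)\le2/(T+2)$. Hence $e_N\ge e^{-2N/(T+2)}$.

Theorem 1 and Lemma 2 show that, in every model, a set of positive posterior mass is hit with probability tending to one. Almost sure convergence requires more, and the next theorem identifies the moment that is needed.

**Theorem 2.** *(a) Assume (L). Then $\sum_NP_N(A)<\infty$ whenever $\pi_{0:T}(A)>0$, and*
$$\lim_{N\to\infty}\pi_{0:T}(\hat x^N)=\operatorname{ess\,sup}\pi_{0:T}\quad\text{almost surely},$$
*where the essential supremum refers to Lebesgue measure and may be infinite.*

*(b) Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(x)/\log x\to0$ as $x\to\infty$. There is a model with $d=1$ and $T=3$ that satisfies (C) and $(\psi(g_s),\pi_{0:t})<\infty$ for all $s\le t$, and in which independent runs give*
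$$\liminf_{N\to\infty}\pi_{0:T}(\hat x^N)=0\quad\text{almost surely}.$$

**Proof:** Part (b) is proved in Appendix B. For (a), let $\pi_{0:T}(A)>0$. Put $S_0=\mathrm{Cap}(A)$, which is positive by Lemma 2, and $S_t=\gamma_t(u_t)$ for $t\ge1$. By (2) and the inequality $Q_{t-1}u_t\ge u_{t-1}$,
$$Z_t(u_t,\mu_t)\ge S_{t-1},\qquad 1\le t\le T+1.$$

If $\Omega^N$ misses $A$, then $S_{T+1}=0$. In that case there is a $t$ with $S_{t-1}\ge2^{1-t}S_0$ and $S_t<2^{-t}S_0$. The first of these two events is in $\mathcal F_{t-1}$. On it, $Z_t>0$ and $(u_t,\mu_t)\ge2^{1-t}S_0/Z_t$. The second event then requires the average of the conditionally i.i.d. variables $u_t(\xi_t^n)\in[0,1]$ to be less than half its mean. By Chernoff's inequality, this has conditional probability at most $e^{-N(u_t,\mu_t)/8}$. Hence
$$P_N(A)\le\sum_{t=1}^{T+1}E\Big[\exp\Big\{-\frac{N\,\mathrm{Cap}(A)}{2^{T+3}Z_t}\Big\}\Big],$$
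which is summable by Lemma 1(iii).

Let $M=\operatorname{ess\,sup}\pi_{0:T}$. For $0<a<M$ the set $\{\pi_{0:T}>a\}$ has positive mass, so the Borel–Cantelli lemma gives $\liminf\pi_{0:T}(\hat x^N)\ge M$ almost surely. The set $A=\{\pi_{0:T}>M\}$ is null, so $E[\gamma_{T+1}(I_A)]=0$. Since $Z_{T+1}>0$ whenever the grid is nonempty, almost surely no grid meets this set. □

**Corollary 1.** *Under (L) and (C), both $\pi_{0:T}(\hat x^N)$ and $\pi_{0:T}(\bar x^N)$ converge almost surely to $\pi^*$. If $\pi_{0:T}$ is also upper semicontinuous, then almost surely every limit point of $\hat x^N$ or $\bar x^N$ is a maximizer.*

**Proof:** By (C), the essential supremum equals $\pi^*$. Also $\pi_{0:T}(\hat x^N)\le\pi_{0:T}(\bar x^N)\le\pi^*$. Upper semicontinuity forces the value at a limit point to be at least $\pi^*$. □

The claim about limit points appears in [12] without semicontinuity. We add this hypothesis because continuity at the maximizers does not control the density at other limit points.

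We turn to the number of particles. Let $\rho_N$ and $\bar\rho_N$ be the distances from $\hat x$ to $\Omega^N$ and $\bar\Omega^N$, respectively.

**Theorem 3.** *Assume (B) and (C). There are constants $c,C>0$, depending on the model (including $T$), such that for all $N\ge1$ and $0<r\le1$,*
$$\Pr\{\rho_N\ge r\}\le Ce^{-cNr^D},\qquad \Pr\{\bar\rho_N\ge r\}\le Ce^{-cNr^d}. \tag{6}$$
*In particular, almost surely,*
$$\rho_N=O\big((\log N/N)^{1/D}\big),\qquad\bar\rho_N=O\big((\log N/N)^{1/d}\big).$$
*Conversely, $\Pr\{\rho_N<r\}\le CNr^D+Ce^{-cN}$. If the prior density is bounded, then also $\Pr\{\bar\rho_N<r\}\le CNr^d$.*

**Proof:** Taking $\delta=1/2$ in (4) and using Lemmas 1(ii) and 2, we get
$$P_N(A)\le\exp\Big\{-\frac{2N\pi_{0:T}(A)}{3(1+T\beta)}\Big\}+2T\exp\Big\{-\frac{N}{8T\beta^2}\Big\}. \tag{7}$$
By (C), $\pi_{0:T}\ge\pi^*/2$ on a fixed neighborhood of $\hat x$. The open ball $B_r$ of radius $r$ about $\hat x$ therefore has mass at least $c'r^D$. This gives the first bound in (6).

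For the same reason, each of the $T+1$ cylinders
$$A_t=\{x_{0:T}:\|x_t-\hat x_t\|<r/\sqrt{T+1}\}$$
has mass at least $c''r^d$. Suppose that $\Omega^N$ meets all of them. For each $t$, take the $t$-th coordinate of a path in $\Omega^N\cap A_t$. These coordinates form a point of $\bar\Omega^N\cap B_r$. Thus (7) and a union bound give the second bound in (6). The almost sure rates follow from the Borel–Cantelli lemma.

If $\Omega^N$ meets $B_r$ and $Z_{T+1}\ge1/2$, then $\gamma_{T+1}(I_{B_r})\ge1/(2N)$. By Markov's inequality,
$$\Pr\{\rho_N<r\}\le2N\pi_{0:T}(B_r)+\varepsilon_N(1/2),$$
and $\pi_{0:T}(B_r)\le\pi^*\mathrm{vol}(B_r)$. Finally, $\bar\rho_N<r$ requires one of the $N$ initial draws to lie within $r$ of $\hat x_0$. □

**Remark 2.** In the almost sure form of [12, Theorem 2], accuracy $1/k$ is reached for all large $k$ once $N>Ck^D\log k$ for $\Omega^N$, and once $N>Ck^d\log k$ for $\bar\Omega^N$. Remark 5 of [12] suggests that order $\log k$ particles suffice on compact state spaces. The converse bounds above rule this out when the maximizer is unique and the prior density is bounded.

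To identify the constants, we strengthen (C) as follows.

- **(R)** Condition (C) holds, and $\sup_{\|x-\hat x\|\ge r}\pi_{0:T}(x)<\pi^*$ for every $r>0$. For some $\alpha>0$,
$$\Delta(\hat x+z)=V(z)+o(\|z\|^\alpha)\quad\text{as }z\to0,$$
where $V$ is continuous, positive away from $0$, and satisfies $V(sz)=s^\alpha V(z)$ for $s>0$. The prior density is continuous at $\hat x_0$, and each $g_t$ is continuous at $\hat x_{0:t}$. Each transition density is bounded and, for every $x_{0:t-1}$, continuous in $x_t$ at $\hat x_t$.

A smooth nondegenerate maximum has $\alpha=2$, and a corner has $\alpha=1$. Define
$$w=G_T(\hat x),\qquad\lambda=\frac{1-e^{-w}}{w}\,\pi^*\,\mathrm{vol}\{V<1\},$$
$$q_0=\pi(\hat x_0),\qquad q_t=\int\pi(\hat x_t|x_{0:t-1})\,\pi_{0:t-1}(x_{0:t-1})\,dx_{0:t-1}\quad(1\le t\le T).$$
These numbers are positive, because $\pi_{0:T}$, and hence each of its factors, is positive near $\hat x$.

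**Theorem 4.** *Assume (R).*

*(a) For every $s>0$,*
$$\Pr\{N^{\alpha/D}\Delta(\hat x^N)\ge s\}\to\exp\{-\lambda s^{D/\alpha}\}.$$
*If (B) also holds, then almost surely*
$$\limsup_{N\to\infty}\Big(\frac N{\log N}\Big)^{\alpha/D}\Delta(\hat x^N)\le\lambda^{-\alpha/D},$$
*with equality when the runs are independent.*

*(b) Let $\Pi_0,\dots,\Pi_T$ be independent homogeneous Poisson processes on $\mathbb R^d$ with intensities $q_0,\dots,q_T$. Then, in distribution,*
$$N^{\alpha/d}\Delta(\bar x^N)\to\min\{V(z):z\in\Pi_0\times\dots\times\Pi_T\}.$$

**Proof:** By (R), there is a $c>0$ such that
$$\Delta(x)\ge c\min\{\|x-\hat x\|^\alpha,1\}\quad\text{for all }x. \tag{8}$$

(a) Let $A_a=\{\Delta<a\}$ and let $a\downarrow0$. By (8), $A_a$ lies in the open ball of radius $r=(a/c)^{1/\alpha}$ about $\hat x$. For each $\epsilon\in(0,1)$, the set $A_a-\hat x$ eventually lies between $\{V<(1-\epsilon)a\}$ and $\{V<(1+\epsilon)a\}$. Hence
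$$\mathrm{vol}(A_a)\sim a^{D/\alpha}\,\mathrm{vol}\{V<1\}.$$

Consider (1) for $A=A_a$. By backward induction, $u_t$ vanishes unless $\|x_{0:t}-\hat x_{0:t}\|<r$, for $t\le T$. The transition densities are bounded and $G_t$ is bounded near $\hat x_{0:t}$, so $Q_tu_{t+1}\le Cr^d$ for $t<T$. It follows that
$$(1-Cr^d)\,Q_tu_{t+1}\le u_t\le Q_tu_{t+1},\qquad t<T.$$
Integration gives $(u_t,\eta_t)\sim(u_{t+1},\eta_{t+1})$ for $t<T$. Since $u_T=(1-e^{-G_T})I_{A_a}$,
$$\mathrm{Cap}(A_a)\sim\int_{A_a}\frac{1-e^{-G_T(x)}}{G_T(x)}\,\pi_{0:T}(x)\,dx\sim\lambda a^{D/\alpha}.$$
As $\Pr\{\Delta(\hat x^N)\ge a\}=P_N(A_a)$, the limit law follows from Theorem 1.

Now assume (B) and take $a_N=(b\log N/(\lambda N))^{\alpha/D}$, so that $N\mathrm{Cap}(A_{a_N})\sim b\log N$. If $b>1$, choose $\delta$ with $1+\delta<b$. Then (4) and Lemma 1(ii) show that $\sum_NP_N(A_{a_N})<\infty$. If $0<b<1$, choose $\delta$ with $1-\delta>b$. Then
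$$P_N(A_{a_N})\ge N^{-b/(1-\delta)+o(1)}-O(1/N),$$
and the series diverges. The two Borel–Cantelli lemmas complete the proof of (a).

(b) The probability of halting tends to zero by Lemma 1(i). Let $\Pi_t^N$ be the point process with points $N^{1/d}(\bar x_t^{(n)}-\hat x_t)$, $n\le N$. Take continuous, compactly supported functions $\varphi_t:\mathbb R^d\to[0,1)$ and set
$$L_t=\prod_{z\in\Pi_t^N}(1-\varphi_t(z)),\qquad\ell_t=\exp\Big\{-q_t\int\varphi_t\Big\}.$$
For fixed $t\ge1$, the functions
$$k_N(x_{0:t-1})=\int\varphi_t(z)\,\pi(\hat x_t+N^{-1/d}z\,|\,x_{0:t-1})\,dz$$
are uniformly bounded and converge pointwise to $k=\pi(\hat x_t|\cdot)\int\varphi_t$. For $t\ge2$, on $\{Z_t>0\}$, (2) gives
$$E[L_t|\mathcal F_{t-1}]=\Big(1-\frac{\gamma_{t-1}(G_{t-1}k_N)}{NZ_t}\Big)^N.$$
By Lemma 1(i), $Z_t\to1$ and $\gamma_{t-1}(G_{t-1}k)\to q_t\int\varphi_t$ in probability. Also,
$$E[\gamma_{t-1}(G_{t-1}|k_N-k|)]=(|k_N-k|,\pi_{0:t-1})\to0.$$
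Hence $E[L_t|\mathcal F_{t-1}]\to\ell_t$ in probability and, being bounded, in $L_1$.

The pairs $(\bar x_0^{(n)},\bar x_1^{(n)})$ are i.i.d., and a pair contributes to both $L_0$ and $L_1$ with probability $O(N^{-2})$. Thus
$$E[L_0L_1]=\Big(1-\frac{q_0\int\varphi_0+q_1\int\varphi_1+o(1)}{N}\Big)^N\to\ell_0\ell_1.$$
Conditioning successively from time $T$ backwards, we obtain $E[\prod_tL_t]\to\prod_t\ell_t$.

Convergence of Laplace functionals on continuous, compactly supported functions is equivalent to convergence in distribution for the vague topology [9, Chapter 16]. So $(\Pi_t^N)_t$ converges in distribution to $(\Pi_t)_t$. By Skorokhod's representation we may take this convergence to be almost sure.

The functions $\Delta_N(z)=N^{\alpha/d}\Delta(\hat x+N^{-1/d}z)$ converge to $V$ uniformly on bounded sets. Each $\Pi_t$ is nonempty, so the minimum of $\Delta_N$ over $\prod_t\Pi_t^N$ is bounded for large $N$. By (8), the minimizers then stay in a bounded set. In any ball whose boundary contains no point of $\Pi_t$, the points of $\Pi_t^N$ converge to the finitely many points of $\Pi_t$. The minima therefore converge to the minimum of $V$ over $\prod_t\Pi_t$. □

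**Remark 3.** The best of $N$ independent draws from $\pi_{0:T}$ has the limit law in (a) with $(1-e^{-w})/w$ replaced by $1$. For fixed $T$ and under (R), Algorithm 1 is thus asymptotically as good as $N(1-e^{-w})/w$ exact posterior draws. The whole loss comes from the last resampling step.

## 6 Examples

**Example 1** *(long horizons).* The Becker and Lago problem of [12] has cost $\sum_{t=1}^T(|x_t|-5)^2$ on $[-10,10]^T$. The matched model has independent uniform states and $g_t\propto e^{-(|x_t|-5)^2}$. Here $h_{s,t}=G_s$, so $\beta$ does not depend on $T$.

Under the posterior, the partial costs are i.i.d. Let $a>0$ be smaller than their mean, and let $A$ be the set of paths of cost at most $aT$. Cramér's theorem gives $\pi_{0:T}(A)=e^{-TJ(a)+o(T)}$, with a rate $0<J(a)<\infty$. By Lemma 2, the same estimate holds for $\mathrm{Cap}(A)$.

Take $N=\lceil e^{RT}\rceil$ with $R>0$ and let $T\to\infty$. By (5), Algorithm 1 attains cost at most $aT$ with probability tending to $1$ if $R>J(a)$, and to $0$ if $R<J(a)$.

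In contrast, Algorithm 2 minimizes each term over $N$ independent uniform points. Since $\big||x_t|-5\big|$ is uniform on $[0,5]$, its expected cost is $50T/((N+1)(N+2))$. It attains expected cost at most $aT$ with a number of particles that does not depend on $T$.

**Example 2** *(unbounded likelihoods).* Consider the stochastic volatility model, in which $X_t$ is a nondegenerate scalar Gaussian autoregression and $Y_t$ given $X_t$ is $N(0,e^{X_t})$. An observation $y_t=0$ gives $g_t\propto e^{-x_t/2}$, which violates (B).

Suppose for simplicity that all the observations vanish. The posteriors are then Gaussian, so (L) holds and (R) holds with $\alpha=2$. Both algorithms converge almost surely. In distribution, their errors $\Delta$ are of exact order $N^{-2/(T+1)}$ and $N^{-2}$, respectively.

## 7 Summary

For the bootstrap filter with multinomial resampling, a branching capacity determines the asymptotic probability of missing any set, and hence the law of the best value found. Almost sure convergence to the essential supremum of the posterior density holds under a logarithmic moment condition. That condition is sharp among moment conditions, although we do not claim that it is necessary in each individual model.

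With bounded likelihoods and continuity at a maximizer, the grids of the two algorithms approach it at the rates $N^{-1/(d(T+1))}$ and $N^{-1/d}$ in probability, and these exponents cannot be improved in general. At a unique regular maximizer, both errors have explicit limit laws. Other resampling schemes are not covered, because the proofs use the conditional independence of each generation.

## A Proof of Lemma 1

**(i)** By (2) and induction, $E[\gamma_t(f)]=(f,\eta_t)$ for nonnegative or integrable $f$. In particular, $E[Z_t]=1$. For bounded $f$, conditional independence gives
$$E|\gamma_t(f)-Z_t(f,\mu_t)|\le\|f\|_\infty/\sqrt N.$$
For $t=1$, the term $Z_t(f,\mu_t)$ equals $(f,\eta_1)$. For $t\ge2$, it equals $\gamma_{t-1}(Q_{t-1}f)$, which tends to $(f,\eta_t)$ in $L_1$ by induction, since $Q_{t-1}f\in L_1(\eta_{t-1})$. The bound $E|\gamma_t(f-f')|\le(|f-f'|,\eta_t)$ extends the convergence to all $f\in L_1(\eta_t)$. The choice $f=G_t$ gives $Z_{t+1}\to1$.

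**(ii)** For $2\le t\le T+1$, (2) gives the telescoping identity
$$Z_t-1=\sum_{s=1}^{t-1}\sum_{n=1}^N\frac{Z_s}{N}\big[h_{s,t}(\xi_s^n)-(h_{s,t},\mu_s)\big].$$
Let $M_t$ be the same sum with $Z_s$ replaced by $Z_sI_{\{Z_s\le2\}}$. In lexicographic order of $(s,n)$, its terms are martingale differences. There are at most $NT$ of them, and each lies in a predictable interval of length $2\beta/N$. By the Azuma–Hoeffding inequality,
$$\Pr\{|M_t|>\delta\}\le2\exp\{-N\delta^2/(2T\beta^2)\}.$$
If $t$ is the first index with $|Z_t-1|>\delta$, then $Z_t-1=M_t$. A union bound over $t$ proves (ii).

**(iii)** For $1\le j\le T$ let $H_j=\max_{j<l\le T+1}h_{j,l}$. We regard $H_j$ as a function of any longer path through its initial segment $x_{0:j}$. Put $R_t=\prod_{j\le t}(1+H_j/N)$. We claim that, for $f\ge0$ and $1\le t<l\le T+1$,
$$E[\gamma_t(f)\,\gamma_t(h_{t,l})]\le(fR_t,\eta_t). \tag{9}$$
Separating the diagonal terms of the double sum gives
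$$E[\gamma_t(f)\gamma_t(h_{t,l})|\mathcal F_{t-1}]\le Z_t^2(f,\mu_t)(h_{t,l},\mu_t)+\frac{Z_t^2}{N}(fH_t,\mu_t).$$
For $t=1$ this is (9), because $(h_{1,l},\eta_1)=1$. For $t\ge2$, by (2), the right side equals
$$\gamma_{t-1}(Q_{t-1}f)\,\gamma_{t-1}(h_{t-1,l})+\frac1N\gamma_{t-1}\big(Q_{t-1}(fH_t)\big)\,\gamma_{t-1}(h_{t-1,t}).$$
By induction, its expectation is at most
$$\big(R_{t-1}\,Q_{t-1}[f(1+H_t/N)],\,\eta_{t-1}\big)=(fR_t,\eta_t),$$
where we used that $R_{t-1}$ depends only on $x_{0:t-1}$. This proves (9).

The assertion of (iii) is trivial for $Z_1$. Fix $1\le t\le T$, let $H=\max_{j\le t}H_j$, and write $Z_{t+1}=Z'+Z''$ with
$$Z'=\gamma_t(G_tI_{\{H\le N\}}),\qquad Z''=\gamma_t(G_tI_{\{H>N\}}).$$
By (9), $E[Z'^2]\le E[Z'\gamma_t(h_{t,t+1})]\le2^t$. By (i), $E[Z'']=\pi_{0:t}(H>N)$. Since $Z_{t+1}\le2\max(Z',Z'')$ and $e^{-y}\le\min(y^{-1},y^{-2})$,
$$E[e^{-cN/Z_{t+1}}]\le\frac{2^{t+2}}{c^2N^2}+\frac{2\,\pi_{0:t}(H>N)}{cN}.$$
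This is summable in $N$ provided that $(\log^+H,\pi_{0:t})<\infty$.

To verify this last condition, fix $j\le t$ and $l>j$, and let $\Gamma=G_j\cdots G_t$. We have
$$\pi_{0:t}(x_{0:t})=\Gamma(x_{0:t})\,p_{0:j}(x_{0:j})\prod_{i=j+1}^t\pi(x_i|x_{0:i-1}).$$
Hence $\Gamma>0$ almost surely under $\pi_{0:t}$, and $(h_{j,l}/\Gamma,\pi_{0:t})\le(h_{j,l},\eta_j)=1$. Finally,
$$\log^+h_{j,l}\le\frac{h_{j,l}}{\Gamma}+\sum_{i=j}^t\log^+G_i,$$
and the right side is $\pi_{0:t}$-integrable by (L). □

## B Proof of Theorem 2(b)

We construct rare classes of poor paths. Each class takes over the whole population with probability at least a multiple of $1/N$, for a long range of values of $N$.

**The model.** For $j\ge1$ choose $m_j$ so large that $\log m_j\ge2^{j+2}$ and $\psi(m_j^6)\le2^{-j}\log m_j$. Put
$$\epsilon_j=1/\log m_j,\qquad b_j=\epsilon_jm_j^{-6},\qquad b_0=1-\sum_{j\ge1}b_j.$$
Then $\sum_j\epsilon_j\le1/4$ and $b_0\ge3/4$.

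The states are independent under the prior. The variables $X_0,X_2,X_3$ are uniform on $(0,1)$, and $X_1$ has density $b_j$ on $(j,j+1)$ for $j\ge0$. A path is of *class* $j$ if $x_1\in(j,j+1)$. On class $0$, and outside all classes, let $g_1=g_2=g_3=1$. On class $j\ge1$, with $m=m_j$, let
$$g_1=m^6,\qquad g_2=(m^3x_2)^{-4}I_{\{m^{-4}\le x_2\le1/2\}}+m^{-6}I_{\{x_2>1/2\}},\qquad g_3=m^6I_{\{x_2>1/2\}}.$$
These are likelihoods of the observations $y_t=0$: use the observation density $g_te^{-2g_t|y|}$ where $g_t>0$, and a fixed density vanishing at $0$ elsewhere.

In every class,
$$\int_0^1g_2\,dx_2\le1,\qquad\int_0^1g_2g_3\,dx_2\le1. \tag{10}$$
So the prior mean of $g_1\cdots g_t$ lies in $[3/4,5/4]$, and class $j\ge1$ has $\pi_{0:t}$-mass at most $4\epsilon_j/3$. On that class all the likelihoods are at most $m_j^6$. Therefore
$$(\psi(g_s),\pi_{0:t})\le\psi(1)+\tfrac43\sum_j\epsilon_j\psi(m_j^6)<\infty.$$
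The density $\pi_{0:3}$ equals its maximum $\pi^*$ on the open cube $(0,1)^4$, so (C) holds. On class $j\ge1$ it is at most $\epsilon_j\pi^*/b_0\le2^{-j}\pi^*$.

Let $F_{N,j}$ be the event that $\Omega^N$ is nonempty and lies in class $j$. We show that, for an absolute constant $c>0$,
$$\Pr(F_{N,j})\ge c\,\epsilon_j/N\qquad\text{whenever }m_j^3\le N\le m_j^4. \tag{11}$$
Fix such $j$ and $N$. Write $m=m_j$ and $K=N^2/m^6\ge1$. Call a particle *foreign* if it is not of class $j$. Call it *live* if it is of class $j$ and has $x_2>1/2$.

**Generation 1.** Since $Nb_j\le1/2$, exactly one particle is of class $j$ with probability at least $Nb_j/2$. Given this, each foreign weight has mean less than $2$. Let $E_1$ be the event that exactly one particle is of class $j$ and the foreign weights sum to at most $4N$. By Markov's inequality,
$$\Pr(E_1)\ge\frac{Nb_j}{4}=\frac{\epsilon_jK}{4N}.$$

**Generation 2.** Condition on $\mathcal F_1$, on the event $E_1$. Each particle is foreign with probability at most $4N/m^6=4K/N\le1/2$. Its coordinate $x_2$ is uniform and independent of its class. Let $E_2$ be the intersection of the following events.

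1. Some particle of class $j$ has $x_2\in[1/N,2/N]$.
2. At least $N/8$ particles are live.
3. No particle has $x_2<1/(20N)$.
4. The particles with $x_2\ge1/(20N)$ have total $g_2$-weight at most $C_0K^2$, where $C_0=60000$.
5. The sum of $g_2g_3$ over the foreign particles is at most $80K$. (Note that $g_3$ depends only on $x_1$ and $x_2$.)

Event 1 has probability at least $1-e^{-1/2}>0.39$. Each of the other four fails with probability at most $1/20$. For event 2, Chernoff's inequality gives the bound $e^{-N/32}$. For event 3, use a union bound. For events 4 and 5, use Markov's inequality: by (10), the two sums have means at most
$$N\Big(\frac{(20N)^3}{3m^{12}}+m^{-6}\Big)+4K\le3000K^2\qquad\text{and}\qquad4K,$$
respectively. Thus $\Pr(E_2|\mathcal F_1)\ge0.19$ on $E_1$.

The particle in event 1 has weight at least $(2m^3/N)^{-4}=K^2/16$. So on $E_2$ the total $g_2$-weight lies in $[K^2/16,\,C_0K^2]$.

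**Generation 3.** Condition on $\mathcal F_2$, on the event $E_1\cap E_2$. Each particle is live with probability at least
$$\frac{(N/8)\,m^{-6}}{C_0K^2}=\frac1{8C_0KN}.$$
Hence the event $E_3$ that some particle is live has probability at least $1-e^{-1/(8C_0K)}\ge1/(16C_0K)$.

Let $U_n$ be the $g_3$-weight of particle $n$ if it is foreign, and $0$ otherwise. The sum $U=\sum_nU_n$ has mean at most
$$N\,\frac{80K}{K^2/16}=\frac{1280\,m^6}{N}.$$
Conditioning on $E_3$ does not increase this mean. Indeed, a foreign particle is not live, so by independence
$$E[U_nI_{E_3}]=E[U_n]\Pr\{\text{a particle other than }n\text{ is live}\}\le E[U_n]\Pr(E_3).$$

**The last resampling.** On $E_3$, class $j$ carries weight at least $m^6$. So no foreign particle is selected with probability at least $(1+U/m^6)^{-N}\ge e^{-NU/m^6}$. By Jensen's inequality, the mean of this bound given $E_3$ is at least $e^{-1280}$. Multiplying the four estimates gives
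$$\Pr(F_{N,j})\ge\frac{\epsilon_jK}{4N}\cdot0.19\cdot\frac1{16C_0K}\cdot e^{-1280},$$
which is (11).

**Conclusion.** By (11), for every $j\ge1$,
$$\sum_N\Pr(F_{N,j})\ge c\,\epsilon_j(\log m_j-1)\ge c/2.$$
For fixed $N$ the events $F_{N,j}$ are disjoint. Hence $\sum_N\Pr\big(\bigcup_{j\ge J}F_{N,j}\big)=\infty$ for every $J$. The runs are independent, so by the second Borel–Cantelli lemma, almost surely $\pi_{0:3}(\hat x^N)\le2^{-J}\pi^*$ for infinitely many $N$. Since $J$ is arbitrary, the lower limit is $0$. □
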